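# Limits of strongly monotone Nash games

Claude

*Autonomous unpublished manuscript*

**Abstract** Multi-epiconvergence, introduced by Gürkan and Pang, ensures that equilibria of approximating games converge to equilibria of a given limit game. We ask whether a limit game exists at all. We consider strongly monotone Lipschitz games on Hilbert spaces, and we say that they converge when their equilibria converge weakly under every linear perturbation of the costs. If two players have infinite-dimensional strategy spaces, then every strongly monotone Lipschitz operator is a limit of such games, with constants that are worse only by absolute factors. For fixed constants, we find the sharp bound on how far a limit can be from a game. Among the classes defined by coordinate-free linear relations between cross derivatives, we determine those whose limits are always games: they are the hierarchies of weighted potential games, with weights of either sign. Finally, we consider games with integral costs on a domain of dimension at least three, in which each player chooses one scalar function. With a fixed modulus of monotonicity and no common Lipschitz bound, their limits are exactly the maximal monotone operators of that modulus, nonlinear and nonlocal ones included.

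**Keywords** Nash equilibria · Variational convergence · Monotone operators · Potential games · Homogenization

## 1 Introduction

The approximation theory of optimization problems rests on two facts. Epiconvergence of the objective functions implies convergence of minimizers, and under mild bounds every sequence of objective functions has an epiconvergent subsequence [1]. By the second fact, a limit of minimization problems is a minimization problem, even when no candidate for the limit is known in advance. This is the usual situation when the data oscillate or the number of variables grows. A corresponding theory exists for saddle functions [2,3].

For Nash games, the literature has concentrated on the first fact. Gürkan and Pang [13] compare a direct approach, which approximates the players' costs, with a variational approach, which approximates the operator formed by their partial gradients. For the former they introduce multi-epiconvergence. Other sufficient conditions appear in [6,8,18,21], and potential games can be treated through their potentials [15]. These results concern a limit game that is given or can be written down. We study the remaining question: if the equilibria of a sequence of games converge, is there a game to whose equilibria they converge?

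Our tools come largely from homogenization. The convergence that we use is the G-convergence of Spagnolo [22]; see also [20]. The closest earlier closure theorem is that of Camar-Eddine and Seppecher [5], who determined all limits of three-dimensional linear elastic energies. Their problems are quadratic minimization problems. Structures preserved by linear homogenization are studied under the name of exact relations [12]. For mean field games, it has been observed that particular homogenized systems need not be of mean field game type [7,14]. We know of no earlier determination of the closure of the class of Nash games, or of its stable subclasses.

Our results concern strongly monotone games and are as follows.

- If two strategy spaces are infinite-dimensional, every strongly monotone Lipschitz operator is a limit of games with comparable constants (Theorem 1). Thus the variational approach of [13] is the completion of the direct approach, and no convergence of cost functions can describe all limits of equilibria.
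- For games whose constants lie between $\alpha$ and $\beta$, the failure of the limit to be a game is at most $(\beta-\alpha)^2/(2(\alpha+\beta))$, and this is attained (Theorem 2).
- A pattern of interaction has only games as limits if and only if each of its strongly connected components admits a weighted potential, with weights of either sign (Theorem 3). So, among such patterns, minimization problems, saddle problems and their hierarchical combinations exhaust the stable cases.
- In dimension $d\ge3$, with no common Lipschitz bound, games with local integral costs already generate every maximal strongly monotone operator (Theorem 4).

## 2 Convergence of games

Let $H=H_1\times\dots\times H_N$, where $N\ge2$ and each $H_\nu$ is a nonzero separable real Hilbert space. For $0<\alpha<\beta$ put $c=(\beta+\alpha)/2$ and $r=(\beta-\alpha)/2$. Let $\mathcal M(\alpha,\beta)$ be the set of maps $F:H\to H$ such that $F-cI$ is $r$-Lipschitz. With $\Delta x=x-x'$ and $\Delta F=F(x)-F(x')$, this means

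$$(\alpha+\beta)\langle\Delta F,\Delta x\rangle\ \ge\ \|\Delta F\|^2+\alpha\beta\|\Delta x\|^2 .\tag{1}$$

Every strongly monotone Lipschitz map lies in such a class. Each $F\in\mathcal M(\alpha,\beta)$ is a bijection with $F^{-1}\in\mathcal M(1/\beta,1/\alpha)$, and

$$\langle\Delta F,\Delta x\rangle\ge\alpha\|\Delta x\|^2,\qquad \|\Delta F\|^2\le\beta\langle\Delta F,\Delta x\rangle .\tag{2}$$

We call $F=(F^\nu)_{\nu=1}^N$ a *game* if there are cost functions $\theta_\nu:H\to\mathbb R$ with $F^\nu=\nabla_{x^\nu}\theta_\nu$. For every $f\in H$, the perturbed costs $\theta_\nu(x)-\langle f^\nu,x^\nu\rangle$ then have the unique Nash equilibrium $F^{-1}(f)$.

**Definition** A sequence $F_k$ *G-converges* to $F$ if $F_k^{-1}(f)\rightharpoonup F^{-1}(f)$ for every $f\in H$.

Every sequence in $\mathcal M(\alpha,\beta)$ with $F_k(0)$ bounded has a subsequence that G-converges to a member of $\mathcal M(\alpha,\beta)$. Indeed, the inverses are equi-Lipschitz and bounded at zero, so a diagonal argument applies, and the Lipschitz condition defining $\mathcal M(1/\beta,1/\alpha)$ passes to weak limits. The issue is therefore the nature of the limit.

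Let $P_V$ be the orthogonal projection onto a closed subspace $V$. The *compression* and the *reduction* of $F$ to $V$ are

$$F_V=P_VF|_V,\qquad F^V=\big(P_VF^{-1}|_V\big)^{-1}.$$

Both satisfy (1) on $V$. For a matrix $A$, the reduction $A^V$ is the Schur complement onto $V$. If $P_{V_k}\to I$ strongly, the standard convergence of Galerkin approximations, applied to $F$ and to $F^{-1}$, gives

$$(F_{V_k})^{-1}(P_{V_k}f)\to F^{-1}(f),\qquad F^{V_k}(P_{V_k}x)\to F(x).\tag{3}$$

A *block subspace* is a finite-dimensional subspace of the form $V_1\times\dots\times V_N$. By the *Jacobians of* $F$ we mean the matrices $DF_V(x)$, for all block subspaces $V$ and almost all $x\in V$.

**Definition** The *defect* $\delta(F)$ is the least bound on the operator norms $\|\tfrac12(A_{\nu\nu}-A_{\nu\nu}^{\mathrm T})\|$, for all $\nu$ and all Jacobians $A$ of $F$.

**Lemma 1** *For $F\in\mathcal M(\alpha,\beta)$ the following are equivalent.*

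(a) *$F$ is a game.*

(b) *$\delta(F)=0$.*

(c) *There are real-valued functions $\theta_\nu$, not assumed convex or continuous, such that for every $f$ the point $F^{-1}(f)$ is a Nash equilibrium for the costs $\theta_\nu(x)-\langle f^\nu,x^\nu\rangle$.*

*Proof* Symmetry of second derivatives shows that (a) implies (b). Under (b), mollification and Stokes' theorem show that $F$ has zero circulation around every triangle parallel to $H_\nu$. Then $\theta_\nu(x)=\int_0^1\langle F^\nu(tx^\nu,x^{-\nu}),x^\nu\rangle\,dt$ gives (a). Convexity shows that (a) implies (c).

Under (c), take $f=F(x)$ and then $f=F(y,x^{-\nu})$. This gives

$$\langle F^\nu(x),y-x^\nu\rangle\le\theta_\nu(y,x^{-\nu})-\theta_\nu(x)\le\langle F^\nu(y,x^{-\nu}),y-x^\nu\rangle ,$$

and (a) follows from the continuity of $F$. □

In a fixed finite dimension, G-convergence within $\mathcal M(\alpha,\beta)$ is locally uniform convergence, so limits of games are games. The following example shows what changes in infinite dimension.

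**Example 1** Let $H_1=H_2=L^2(0,1;\mathbb R^2)$, and let $J$ be the rotation by a right angle. Let $\sigma_k$ alternate between $1$ and $-1$ on intervals of length $1/k$. Consider

$$\theta_{1,k}=\int_0^1\frac c2|x^1|^2+r\sigma_k\,x^1\!\cdot Jx^2,\qquad \theta_{2,k}=\int_0^1\frac c2|x^2|^2+r\sigma_k\,x^2\!\cdot x^1 .$$

Then $F_k=cI+r\sigma_kT$, where $T=\begin{pmatrix}0&J\\ I&0\end{pmatrix}$ is orthogonal, so $F_k\in\mathcal M(\alpha,\beta)$. We have $F_k^{-1}=(cI-r\sigma_kT)(c^2I-r^2T^2)^{-1}$ and $T^2=\operatorname{diag}(J,J)$. Hence the G-limit is given by

$$F^\nu(x)=cx^\nu-\frac{r^2}{c}Jx^\nu,\qquad\nu=1,2.$$

Its defect is $r^2/c$. In the limit the players no longer interact, yet neither of them minimizes any function. □

The next lemma reduces questions about limits to questions about Schur complements.

**Lemma 2** *Let $F_k\in\mathcal M(\alpha,\beta)$ G-converge to $F$. Let $V$ be a block subspace and $\mathcal S$ a closed convex set of matrices on $V$. Suppose that $(A^{V'})_V\in\mathcal S$ whenever $V\subset V'\subset U$ are block subspaces and $A$ is an average of Jacobians of $(F_k)_U$ for some $k$. Then $DF_V\in\mathcal S$ almost everywhere.*

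*Proof* Inversion preserves pointwise convergence in the classes $\mathcal M$. We make four successive approximations.

1. By (3), $(F^{V'})_V\to F_V$ as $V'$ increases to $H$.
2. For fixed $V'$, G-convergence gives $(F_k)^{V'}\to F^{V'}$.
3. For fixed $k$, (3) gives $((F_k)_U)^{V'}\to(F_k)^{V'}$ as $U$ increases to $H$.
4. Mollifications $E$ of $(F_k)_U$ satisfy (1) and converge to $(F_k)_U$.

Thus $F_V$ is a pointwise limit of equi-Lipschitz maps $(E^{V'})_V$. By the inverse function theorem, their Jacobians have the form $(A^{V'})_V$ with $A$ a Jacobian of $E$, so they lie in $\mathcal S$. These Jacobians converge weak* in $L^\infty$, which preserves the constraint. □

## 3 The closure of the class of games

**Theorem 1** *Suppose that $H_1$ and $H_2$ are infinite-dimensional. Every $F\in\mathcal M(\alpha,\beta)$ is the G-limit of a sequence of games in $\mathcal M(\alpha/24,32\beta)$.*

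The proof lets one player copy the strategy profile, as in imitation games [16]. The point is to do so without losing monotonicity.

*Proof* Let $V_k$ be increasing block subspaces with dense union. Choose subspaces $Y_k\subset H_2$ and $Z_k\subset H_1$ orthogonal to $V_k$, each of dimension $\dim V_k$, and identify them isometrically with $V_k$. Write points of $H$ as $(x,y,z,w)$, with $x\in V_k$, $y\in Y_k$, $z\in Z_k$ and $w$ in the remaining orthogonal complement. Put

$$\phi=\beta\|x-y\|^2+\beta\|x-z\|^2+\frac\alpha2\|w\|^2,\qquad \theta_1=\phi+\langle F_{V_k}(y),z\rangle,\qquad\theta_\nu=\phi\quad(\nu\ge2).$$

Player 1 controls $z$ and does not control $y$. The operator of this game is therefore

$$G_k=\big(2\beta(x-y)+2\beta(x-z),\ \ 2\beta(y-x),\ \ 2\beta(z-x)+F_{V_k}(y),\ \ \alpha w\big).$$

Take two points of $H$, with difference $\Delta$. Set $a=\Delta x-\Delta y$ and $b=\Delta x-\Delta z$. Let $e$ be the increment of $F_{V_k}(y)$, and let $q=\langle e,\Delta y\rangle$. Since $\Delta z=\Delta y+a-b$, (2) gives

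$$\langle e,\Delta z\rangle\ge q-\frac{\|e\|^2}{2\beta}-\frac\beta2\|a-b\|^2\ge\frac q2-\beta(\|a\|^2+\|b\|^2).$$

Hence

$$Q:=\langle\Delta G_k,\Delta\rangle\ge\beta(\|a\|^2+\|b\|^2)+\frac q2+\alpha\|\Delta w\|^2 .$$

Using (2) again, we obtain

$$\|\Delta\|^2\le6\|\Delta y\|^2+5\|a\|^2+3\|b\|^2+\|\Delta w\|^2\le\frac{12}\alpha Q,$$

$$\|\Delta G_k\|^2\le16\beta^2(\|a\|^2+\|b\|^2)+2\|e\|^2+\alpha^2\|\Delta w\|^2\le16\beta Q .$$

So $\|\Delta G_k\|^2+\frac43\alpha\beta\|\Delta\|^2\le32\beta Q$. This implies (1) with the constants $\alpha/24$ and $32\beta$.

Let $f\in V_j$ and $k\ge j$. The equation $G_k(x,y,z,w)=f$ gives

$$w=0,\qquad y=x,\qquad z=x-\frac f{2\beta},\qquad F_{V_k}(x)=f.$$

By (3), the component $x$ converges to $F^{-1}(f)$. The components $y$ and $z$ are bounded and orthogonal to $V_k$, so they tend weakly to zero. The maps $G_k^{-1}$ are equi-Lipschitz, so the convergence extends to all $f\in H$. □

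Multi-epiconvergence [13] extends to Hilbert spaces if convergence of strategies is read weakly. It then requires two conditions for every $\nu$ and $x$:

- $\liminf_k\theta_{\nu,k}(x_k)\ge\theta_\nu(x)$ whenever $x_k\rightharpoonup x$;
- whenever $x_k^{-\nu}\rightharpoonup x^{-\nu}$, some sequence $x_k^\nu\rightharpoonup x^\nu$ satisfies $\limsup_k\theta_{\nu,k}(x_k)\le\theta_\nu(x)$.

**Corollary 1** *Suppose that games $F_k\in\mathcal M(\alpha,\beta)$ G-converge to $F$ and $\delta(F)>0$. Then, however their cost functions are chosen, no subsequence multi-epiconverges to real-valued costs.*

*Proof* The two conditions are preserved by linear perturbations. As in [13, Theorem 1], they imply that weak limits of equilibria are equilibria of the limit costs. Thus condition (c) of Lemma 1 would hold for $F$, contradicting $\delta(F)>0$. □

The same argument excludes any other convergence to real-valued costs that is preserved by linear perturbations and carries weak limits of equilibria to equilibria.

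### 3.1 How far a limit can be from a game

Members of $\mathcal M(\alpha,\beta)$ can have defect as large as $r$. Limits of games in the same class cannot, so some loss in the constants of Theorem 1 is unavoidable.

**Theorem 2** *If $F$ is a G-limit of games in $\mathcal M(\alpha,\beta)$, then*

$$\delta(F)\le\frac{(\beta-\alpha)^2}{2(\alpha+\beta)} .$$

*Equality holds in Example 1.*

*Proof* The bound equals $r^2/c$. By Lemma 2, it suffices to prove it for $A^{V'}$, where $A=cI+rT$ acts on $U$, $\|T\|\le1$, and every block $T_{\nu\nu}$ is symmetric.

Let the indices $v$ and $h$ refer to $V'$ and to its orthogonal complement in $U$. For complex $|\zeta|<1$, put

$$\varphi(\zeta)=T_{vv}-\zeta T_{vh}(I+\zeta T_{hh})^{-1}T_{hv}.$$

Then $A^{V'}=cI+r\varphi(z)$, where $z=r/c$.

Given a complex vector $u$ and $\zeta\neq0$, set $u'=-\zeta(I+\zeta T_{hh})^{-1}T_{hv}u$. Then $T(u,u')=(\varphi(\zeta)u,-u'/\zeta)$. Since $T$ is a contraction, it follows that $\|\varphi(\zeta)\|\le1$.

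Now let $u$ be a unit vector in the complexification of $V'_\nu$. The function $\psi(\zeta)=u^*\varphi(\zeta)u$ is holomorphic and bounded by one, and $t=\psi(0)$ is real. If $|t|=1$, then $\psi$ is constant. Otherwise the Schwarz–Pick lemma places $\psi(z)$ in a disc with real center and radius

$$\frac{z(1-t^2)}{1-z^2t^2}\le z .$$

In both cases $|\operatorname{Im}\psi(z)|\le z$. The supremum of $|\operatorname{Im}\psi(z)|$ over $u$ is the norm of the skew part of $\varphi(z)_{\nu\nu}$. The skew part of $(A^{V'})_{\nu\nu}$ therefore has norm at most $rz=r^2/c$. □

## 4 Classes of games whose limits are games

We next describe classes of games by the way in which the players affect one another.

**Definition** A *pattern* $\Lambda$ assigns to each ordered pair $\nu\ne\mu$ a linear subspace $\Lambda_{\nu\mu}\subset\mathbb R^2$, such that $\Lambda_{\mu\nu}=\{(b,a):(a,b)\in\Lambda_{\nu\mu}\}$. A game *has pattern* $\Lambda$ if each of its Jacobians $A$ satisfies

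$$\big(u^{\mathrm T}A_{\nu\mu}v,\ v^{\mathrm T}A_{\mu\nu}u\big)\in\Lambda_{\nu\mu}\qquad\text{for all }\nu\neq\mu\text{ and all }u,v .$$

The possible subspaces have simple meanings.

| $\Lambda_{\nu\mu}$ | Interaction between $\nu$ and $\mu$ |
|---|---|
| $\{0\}$ | none |
| a coordinate axis | one-way |
| $a=b$ | common interest |
| $a=-b$ | zero-sum |
| any other line | a rescaling of one of the previous two |
| $\mathbb R^2$ | unrestricted |

**Remark 1** In finite dimension, patterns are all the linear conditions on cross derivatives that are invariant under separate linear changes of the players' variables. Indeed, the cross derivatives range over $\bigoplus_{\nu<\mu}(H_\nu\otimes H_\mu)\otimes\mathbb R^2$. The representations $H_\nu\otimes H_\mu$ of $\prod_\nu GL(H_\nu)$ are absolutely irreducible and pairwise inequivalent, so Schur's lemma applies. □

The *graph* of $\Lambda$ has an arc from $\nu$ to $\mu$ when some $(a,b)\in\Lambda_{\nu\mu}$ has $a\neq0$.

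**Definition** A pattern is *balanced* if there are nonzero real numbers $w_1,\dots,w_N$ with the following property. Whenever $\nu\ne\mu$ lie in the same strongly connected component of the graph, $w_\nu a=w_\mu b$ for all $(a,b)\in\Lambda_{\nu\mu}$.

**Theorem 3** *Let $\Lambda$ be a pattern and let $0<\alpha<\beta$.*

(A) *Suppose that $\Lambda$ is balanced. Then every G-limit $F$ of games in $\mathcal M(\alpha,\beta)$ with pattern $\Lambda$ is a game. Moreover, $F^\nu$ depends on $x^\mu$, $\mu\ne\nu$, only if the graph has a directed path from $\nu$ to $\mu$. For each strongly connected component $C$, the map $(w_\nu F^\nu)_{\nu\in C}$ is a gradient with respect to $(x^\nu)_{\nu\in C}$.*

(B) *Suppose that $\Lambda$ is not balanced and that all $H_\nu$ are infinite-dimensional. Then some sequence of quadratic games in $\mathcal M(\alpha,\beta)$ with pattern $\Lambda$ has a G-limit that is not a game.*

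*Proof* (A) Let $W$ multiply the $\nu$th block by $w_\nu$. Consider matrices $A$ on block subspaces that have a positive definite symmetric part and two further properties:

(i) $A_{\nu\mu}=0$ for $\mu\ne\nu$ unless there is a directed path from $\nu$ to $\mu$;

(ii) $(WA)_{CC}$ is symmetric for each component $C$.

Averages of Jacobians of the given games have these properties, and compression to a block subspace preserves them. Inversion preserves them too. The matrices satisfying (i) form an algebra of block triangular matrices, so $A^{-1}$ satisfies (i) and $(A^{-1})_{CC}=(A_{CC})^{-1}$. If $WA_{CC}$ is symmetric, then so is $W(A_{CC})^{-1}=W(WA_{CC})^{-1}W$.

Hence every $(A^{V'})_V$ satisfies the linear conditions (i) and (ii). By Lemma 2, so do the Jacobians of $F$. In particular $\delta(F)=0$. The assertions follow by integration, as in Lemma 1.

(B) We first claim that there are a simple cycle $\nu_0,\nu_1,\dots,\nu_L=\nu_0$ with $L\ge2$, and pairs $(a_i,b_i)\in\Lambda_{\nu_{i-1}\nu_i}$, such that

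$$\prod_{i=1}^La_i\ne\prod_{i=1}^Lb_i .\tag{4}$$

The argument is that of Kolmogorov's criterion for reversibility. Suppose that (4) never holds. Every arc within a component lies on a simple directed cycle. So, for $\nu$ and $\mu$ in one component, $\Lambda_{\nu\mu}$ contains no nonzero vector on a coordinate axis. It is therefore either $\{0\}$ or a line with a nonzero ratio $a/b$. These ratios have product one around every cycle. They thus have the form $w_\mu/w_\nu$, so $\Lambda$ is balanced, a contradiction.

Give each player two real coordinates. Label the two coordinates of player $\nu_0$ by $0$ and $L$, and label the first coordinate of $\nu_i$ by $i$ for $0<i<L$. Let $M$ have the entries $M_{i-1,i}=a_i$ and $M_{i,i-1}=b_i$, and no others. Choose $t>0$ with $t\|M\|\le r$.

Let $D$ range over the diagonal sign matrices with $D_{00}=D_{LL}=1$. Each matrix

$$A_D=cI+tDMD$$

is a game in $\mathcal M(\alpha,\beta)$ with pattern $\Lambda$. Let $\bar R$ be the average over $D$ of $A_D^{-1}=D(cI+tM)^{-1}D$. Averaging removes every off-diagonal entry except those in the positions $(0,L)$ and $(L,0)$. The cofactor formula for tridiagonal matrices gives

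$$\bar R_{0L}=\frac{(-t)^L}{\Theta}\prod_ia_i,\qquad\bar R_{L0}=\frac{(-t)^L}{\Theta}\prod_ib_i,$$

where $\Theta\neq0$ is the determinant of $cI+tM$ on the coordinates $0,\dots,L$. By (4), $\bar R$ is block diagonal and its block for player $\nu_0$ is not symmetric. The same is true of $\bar R^{-1}$.

Identify each $H_\nu$ isometrically with $L^2(0,1;\mathbb R^2)$. Let $D(s)$ be a $1$-periodic step function taking all the values $D$ on intervals of equal length. Multiplication by $A_{D(ks)}$ is a game with pattern $\Lambda$. As $k\to\infty$, these games G-converge to multiplication by $\bar R^{-1}$, which has positive defect. □

With one component and positive weights, (A) concerns the weighted potential games of [17]. With two players and weights $1,-1$, it concerns saddle problems. These cases are essentially classical [1,2]. Theorem 3 says that, apart from hierarchical combinations and rescaling, there are no others.

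For example, suppose that the neighbors in an undirected graph interact in a zero-sum way and that other pairs do not interact. This pattern is balanced exactly when the graph is bipartite. So three players with pairwise zero-sum interactions can already produce a limit that is not a game.

### 4.1 Expected equilibria under uncertainty

The preceding construction has a finite-dimensional meaning. Let $H=\mathbb R^n$. Suppose that a scenario $\omega$ is drawn from a finite set, and that the players observe it and play a quadratic game $A_\omega$. The expected equilibrium under the perturbation $f$ is $(\mathbb E A_\omega^{-1})f$.

If the scenario games share a balanced pattern, then $\mathbb EA_\omega^{-1}$ is the equilibrium map of a single game. This follows from the algebraic argument in Theorem 3(A). Without such a pattern, monotonicity is the only restriction. The result is analogous to the arbitrariness of aggregate excess demand [9].

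**Proposition 1** *Let $H=\mathbb R^n$, with any division of the coordinates among $N\ge2$ players. Every matrix with positive definite symmetric part equals $\mathbb EA_\omega^{-1}$ for finitely many strongly monotone quadratic games $A_\omega$.*

*Proof* The matrices $\mathbb EA_\omega^{-1}$ form a convex cone $\mathcal C$. Its closure $\overline{\mathcal C}$ contains all symmetric positive semidefinite matrices. It is also invariant under $R\mapsto GRG^{\mathrm T}$ for every block diagonal $G$, invertible or not. Let $E_{ab}$ denote the matrix units, and let $J_{ab}=E_{ab}-E_{ba}$.

Suppose that the coordinates $a$ and $b$ belong to different players. Then $I+tJ_{ab}$ is a game. Compress its inverse to these two coordinates, multiply by $(1+t^2)/|t|$, and let $t\to\pm\infty$. This shows that $\pm J_{ab}\in\overline{\mathcal C}$.

Suppose that $a$ and $b$ belong to the same player, and let $j$ be a coordinate of another player. The matrix $A=I+\sqrt2(E_{aj}+E_{jb})$ is invertible, has symmetric diagonal blocks, and has a positive semidefinite symmetric part. Approximating it by $A+\varepsilon I$ shows that $A^{-1}\in\overline{\mathcal C}$. The compression of $A^{-1}$ to the coordinates $a,b$ is $ee^{\mathrm T}+J_{ab}$, where $e=(1,1)^{\mathrm T}$. Apply $2\times2$ matrices $G$ with determinant $\pm1$ and $Ge\to0$. This again gives $\pm J_{ab}\in\overline{\mathcal C}$.

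Thus $\overline{\mathcal C}$ contains every matrix with positive semidefinite symmetric part. A convex set in finite dimension contains the interior of its closure, which completes the proof. □

## 5 Games with integral costs

The games in Theorem 1 have costs designed in an abstract Hilbert space. We now show that local costs suffice, provided that their Lipschitz constants may grow.

Let $\Omega\subset\mathbb R^d$ be bounded, open and connected. Let $H_\nu=H_0^1(\Omega)$, with inner product $\int\nabla u\cdot\nabla v$. An *integral game of modulus* $\alpha$ has costs

$$\theta_\nu(u)=\int_\Omega g_\nu(s,\nabla u(s))\,ds .$$

Here $g_\nu(s,\xi)$ is a Carathéodory function of at most quadratic growth, differentiable in the row $\xi^\nu$ of $\xi\in\mathbb R^{N\times d}$. We require the map $\xi\mapsto(\nabla_{\xi^\nu}g_\nu(s,\xi))_\nu$ to be $\alpha$-strongly monotone, Lipschitz, and bounded at zero, all uniformly in $s$. The *equilibrium map* of such a game is the inverse of its operator.

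**Theorem 4** *Let $d\ge3$, $N\ge2$ and $\alpha>0$. A map $R:H\to H$ is a pointwise weak limit of equilibrium maps of integral games of modulus $\alpha$ if and only if*

$$R=(\alpha I+\mathcal A)^{-1}\quad\text{for a maximal monotone operator }\mathcal A:H\rightrightarrows H .$$

*In that case the games can be chosen so that the convergence is strong and*

$$g_1=\phi+\sigma(s)\,\xi^1_1\xi^2_1,\qquad g_2=\phi-\sigma(s)\,\xi^1_1\xi^2_1,\qquad g_\nu=\phi\quad(\nu\ge3),\tag{5}$$

*where $\phi(s,\xi)$ is convex in $\xi$ and $\sigma$ takes finitely many values.*

The operator $\mathcal A$ may be nonlinear, nonlocal and multivalued. In particular, the limits include all $\alpha$-strongly monotone Lipschitz variational inequalities on $H$ over nonempty closed convex sets. By (5), a common-interest game together with one bilinear zero-sum term generates them all.

We prove the theorem by fitting finitely many equilibria with a finite network, and then building that network from thin wires. The use of thin connections follows [5]. The fitting rests on the Fitzpatrick function [10], whose relatives were applied to homogenization in [11]. The zero-sum term plays the role of Tellegen's gyrator [23].

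### 5.1 Networks

A *network* is a finite connected directed graph whose vertices include *terminals* $0,\dots,m$. Each edge $e$ carries a closed convex cone $K_e\subset\mathbb R^N$ and an affine map

$$h_e(\zeta)=\sigma_e\,(\zeta^2,-\zeta^1,0,\dots,0)+\tau_e .$$

For an assignment $U$ of vectors $U_v\in\mathbb R^N$ to the vertices, put

$$\zeta_e(U)=U_{\mathrm{head}(e)}-U_{\mathrm{tail}(e)},\qquad y(U)=(U_j-U_0)_{j=1}^m\in\mathbb R^{Nm}.$$

We call $U$ *admissible* if $\zeta_e(U)\in K_e$ for every $e$.

**Lemma 3** *Let $y_i,p_i\in\mathbb R^{Nm}$, $i=1,\dots,\ell$, satisfy $(y_i-y_j)\cdot(p_i-p_j)\ge0$ for all $i,j$. Then there are a network and admissible assignments $U^i$ with $y(U^i)=y_i$ such that, for every admissible $U$,*

$$\sum_eh_e(\zeta_e(U^i))\cdot\big(\zeta_e(U)-\zeta_e(U^i)\big)\ \ge\ p_i\cdot(y(U)-y_i).\tag{6}$$

*Proof* Let $Y$ and $P$ be the matrices with columns $y_i$ and $p_i$, and let $\gamma=(y_i\cdot p_i)_i$. For $z=(y,q,\lambda,t)\in\mathbb R^{Nm}\times\mathbb R^{Nm}\times\mathbb R^\ell\times\mathbb R$, define

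$$\Psi(z)=\tfrac12\big(P\lambda+q,\ \ Y\lambda-y,\ \ \gamma-P^{\mathrm T}y-Y^{\mathrm T}q+t\mathbf 1,\ \ 1-\mathbf 1^{\mathrm T}\lambda\big).$$

Then $\Psi(z)=\Sigma z+\tau$, where $\Sigma$ is skew-symmetric.

Let $z^i=(y_i,p_i,e_i,y_i\cdot p_i)$, where $e_i$ is the $i$th unit vector. Direct substitution gives $\Psi(z^i)=(p_i,0,\pi^i,0)$, where

$$\pi^i_j=\tfrac12(y_j-y_i)\cdot(p_j-p_i)\ge0,\qquad\pi_i^i=0 .$$

Consequently,

$$\Psi(z^i)\cdot(z-z^i)\ge p_i\cdot(y-y_i)\qquad\text{whenever }\lambda\ge0.\tag{7}$$

We now build the network. Unless stated otherwise, $h_e=0$.

1. For each coordinate $a$ of $z$, add a vertex $a$ and an edge from terminal $0$ to it. Give this edge the cone $\{\zeta^1=\dots=\zeta^N\}$ and the map $h_e=(\tau_a,0,\dots,0)$. If $a$ is a coordinate of $\lambda$, add the restriction $\zeta^1\ge0$. Denote the common value of the components of $U_a-U_0$ by $z_a$.
2. If $a$ is the coordinate $(j,\nu)$ of $y$, join terminal $j$ to $a$ by an edge with cone $\{\zeta^\nu=0\}$.
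3. For each pair $a<b$, add a vertex $ab$. Join it to $a$ by an edge with cone $\{\zeta^1=0\}$, and to $b$ by an edge with cone $\{\zeta^2=0\}$. Add an edge from terminal $0$ to $ab$ with cone $\mathbb R^N$ and map $h_e(\zeta)=\Sigma_{ab}(\zeta^2,-\zeta^1,0,\dots,0)$.

Each admissible $U$ determines a vector $z$ with $\lambda\ge0$ and $y=y(U)$. Conversely, every $z$ with $\lambda\ge0$ arises from some admissible $U$. On the last edge in item 3, we have $\zeta^1=z_a$ and $\zeta^2=z_b$. Hence, for admissible $U$ and $U'$,

$$\sum_eh_e(\zeta_e(U))\cdot\zeta_e(U')=\sum_a\tau_az_a'+\sum_{a<b}\Sigma_{ab}(z_bz_a'-z_az_b')=\Psi(z)\cdot z' .$$

Choose $U^i$ corresponding to $z^i$. Then (6) is (7). □

### 5.2 Proof of Theorem 4

Every equilibrium map under consideration satisfies $\langle\Delta R,\Delta f\rangle\ge\alpha\|\Delta R\|^2$, and this inequality passes to weak limits. Thus $\alpha R$ is firmly nonexpansive. Minty's theorem [4] gives the stated form of $R$, which proves necessity.

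For sufficiency, note that all the maps involved are $1/\alpha$-Lipschitz and that $H$ is separable. It is therefore enough to fix $f_1,\dots,f_\ell$ and to approximate the points $R(f_i)$, in norm, by the equilibria of a single game of the form (5).

Replacing $\mathcal A$ by its Yosida approximation with parameter $\lambda$ changes $R(f_i)$ by $O(\lambda)$. We may therefore assume that $\mathcal A$ is single-valued and Lipschitz. Each of the following four steps changes the $\ell$ solutions by an arbitrarily small amount.

*Step 1: terminals.* Consider the cubes of the grid of mesh $1/k$ whose closures lie in $\Omega$. In each of them place the concentric closed ball of radius $k^{-1-1/d}/4$. Call these balls $B_0,\dots,B_m$. Define three subspaces:

- $S_k$ consists of the $u\in H$ that are constant on each ball;
- $Z_k$ consists of the $u\in S_k$ whose constant is the same on all balls;
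- $W_k$ is the orthogonal complement of $Z_k$ in $S_k$.

A function in $C_c^\infty(\Omega;\mathbb R^N)$ can be made constant on each ball by modifying it in the ball of twice the radius, with a uniformly bounded change in its gradient. These larger balls have total measure $O(1/k)$. Hence $P_{S_k}\to I$ strongly.

Suppose that $u\in Z_k$ has the common value $\kappa$. The ratio of the volume of a cube $Q$ to that of its ball is $O(k)$. Poincaré's inequality therefore gives

$$\|u-\kappa\|_{L^2(Q)}\le Ck^{-1/2}\|\nabla u\|_{L^2(Q)} .$$

So any weak limit of a bounded sequence $u_k\in Z_k$ is constant on $\Omega$, and hence zero. It follows that $P_{Z_k}\to0$ and $P_{W_k}\to I$ strongly.

Write $P=P_{W_k}$, and let $\bar u_i\in S_k$ solve

$$\alpha\bar u_i+P\mathcal AP\bar u_i=P_{S_k}f_i .$$

Its component in $W_k$ converges to $R(f_i)$ by (3). Its component in $Z_k$ is $P_{Z_k}f_i/\alpha$, which tends to zero. Fix $k$ large.

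For $v\in S_k$, put $y(v)=(v|_{B_j}-v|_{B_0})_{j=1}^m$. The kernel of this map is $Z_k$. Hence there are vectors $p_i$ such that

$$p_i\cdot y(v)=\langle P\mathcal AP\bar u_i,v\rangle=\langle f_i-\alpha\bar u_i,v\rangle\qquad(v\in S_k).\tag{8}$$

Since $\mathcal A$ is monotone, Lemma 3 applies to $y_i=y(\bar u_i)$ and $p_i$. Adding a constant to $U^i$, we may assume that it agrees with $\bar u_i$ on the terminals.

*Step 2: attaching the network.* Let $\mathcal K$ be the set of pairs $(u,\zeta)$, with $u\in S_k$ and $\zeta_e\in L^2(0,1;\mathbb R^N)$ for each edge, that satisfy two conditions:

- $\zeta_e(t)\in K_e$ almost everywhere;
- some assignment $U$ has $U_j=u|_{B_j}$ at the terminals and $\zeta_e(U)=\int_0^1\zeta_e$ on every edge.

This set is closed and convex, and the assignment $U$ is admissible. For $\varepsilon\ge0$, consider the problem of finding $(u,\zeta)\in\mathcal K$ such that, for all $(v,\zeta')\in\mathcal K$,

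$$\alpha\langle u,v-u\rangle+\sum_e\int_0^1\big(h_e(\zeta_e)+\varepsilon\zeta_e\big)\cdot(\zeta_e'-\zeta_e)\,dt\ \ge\ \langle f_i,v-u\rangle .\tag{9}$$

Let $\bar\zeta^i$ consist of the constant functions $\zeta_e(U^i)$. By (6) and (8), the pair $(\bar u_i,\bar\zeta^i)$ solves (9) for $\varepsilon=0$.

For $\varepsilon>0$, the operator in (9) is strongly monotone and Lipschitz, so there is a unique solution $(u,\zeta)$. Test each of the two inequalities with the solution of the other, and add. Since the linear parts of the $h_e$ are skew, we obtain

$$\alpha\|u-\bar u_i\|^2\le\varepsilon\langle\zeta,\bar\zeta^i-\zeta\rangle\le\frac\varepsilon4\|\bar\zeta^i\|^2 .$$

Fix $\varepsilon>0$ small.

*Step 3: thin wires.* For each edge choose a segment of length $3l$, parallel to the first coordinate axis. Take these segments pairwise disjoint and contained in $\Omega\setminus\bigcup_jB_j$. Assign the first third of each segment to the tail of its edge, and the last third to the head.

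For each vertex $v$, join the free ends of its thirds by polygonal arcs to form a compact connected set $\Gamma_v$. For a terminal, include the center of its ball. The new arcs must avoid the closed middle thirds, and also the balls, thirds and arcs belonging to other vertices. This is possible because, for $d\ge3$, removing finitely many segments and disjoint closed balls does not disconnect $\Omega$. Let $\Gamma$ be the union of all the segments and arcs.

For small $\rho>0$, let $C_e$ be the cylinder of radius $\rho$ whose axis is the middle third for $e$. Let $O_v$ be the open $\rho$-neighborhood of $\Gamma_v$, with the closed cylinders removed, and with the interior of the ball added if $v$ is a terminal. The sets $O_v$ are connected and pairwise disjoint. Impose the constraints

$$\nabla u=0\ \text{ on each }O_v,\qquad \partial_2u=\dots=\partial_du=0\ \text{ and }\ l\,\partial_1u\in K_e\ \text{ on each }C_e .\tag{10}$$

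They have the form $\nabla u(s)\in K(s)$, where $K(s)$ is a closed convex cone.

A function satisfying (10) has a constant value $U_v$ on each $O_v$. On $C_e$ it depends only on the normalized axial variable $t\in(0,1)$. Let $\zeta_e$ be its derivative with respect to $t$, so that $\zeta_e=l\,\partial_1u$. The traces agree on the end discs of the cylinders, so $(u,\zeta)\in\mathcal K$. The pairs obtained in this way form a closed convex set $\mathcal K_\rho\subset\mathcal K$.

We claim that every $(u,\zeta)\in\mathcal K$ is a strong limit of points of $\mathcal K_\rho$ as $\rho\to0$. Truncating the components of $u$ at large levels preserves its terminal values. We may therefore assume that $u$ is bounded.

On a fixed small neighborhood of $\Gamma$, define $\psi$ as follows. Around the middle third for $e$, it equals $U_{\mathrm{tail}(e)}+\int_0^t\zeta_e$. On the remaining part of the neighborhood of $\Gamma_v$, it equals $U_v$. Then $\psi$ is bounded and belongs to $H^1$ on this neighborhood.

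Let $\eta_\rho$ equal one within distance $\rho$ of $\Gamma$ and zero beyond distance $\sqrt\rho$. In between, let it be affine in the logarithm of the distance. The $t$-neighborhood of $\Gamma$ has measure $O(t^2)$, so $\int|\nabla\eta_\rho|^2=O(1/|\log\rho|)$. Consequently,

$$u_\rho=u+\eta_\rho(\psi-u)\to u\quad\text{in }H .$$

The function $u_\rho$ satisfies (10), because $\psi=u$ on the terminal balls wherever $\eta_\rho\ne0$. Its axial derivatives are the given $\zeta_e$. This proves the claim.

We now use Mosco's theorem [19] in the following form. For a strongly monotone Lipschitz operator, the solutions of the variational inequalities over closed convex sets $\mathcal K_\rho\subset\mathcal K$ converge strongly to the solution over $\mathcal K$, provided that every point of $\mathcal K$ is a strong limit of points of $\mathcal K_\rho$. So we may fix $\rho$ small and replace $\mathcal K$ by $\mathcal K_\rho$ in (9).

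The resulting problem is local. It is the variational inequality over (10) for the operator $F$ defined by

$$\langle F(u),v\rangle=\alpha\int_\Omega\nabla u:\nabla v+\sum_e\frac1{|C_e|}\int_{C_e}\big(h_e(l\partial_1u)+\varepsilon l\partial_1u\big)\cdot l\partial_1v .$$

*Step 4: removing the constraints.* Let $\xi_1\in\mathbb R^N$ denote the first column of $\xi$. For $j>0$ put

$$\phi(s,\xi)=\frac\alpha2|\xi|^2+\frac j2\operatorname{dist}^2(\xi,K(s))+\sum_e\frac{1_{C_e}(s)}{|C_e|}\Big(l\,\tau_e\cdot\xi_1+\frac{\varepsilon l^2}2|\xi_1|^2\Big),$$

$$\sigma(s)=\sum_e\frac{l^2\sigma_e}{|C_e|}\,1_{C_e}(s).$$

Then (5) defines an integral game of modulus $\alpha$. Its operator is $F$ plus the gradient of the penalty term.

Let $u_j$ be its equilibrium under the perturbation $f_i$, and let $u^*$ be the solution from Step 3. The penalty is convex and vanishes at $u^*$. Therefore

$$\alpha\|u_j-u^*\|^2+\frac j2\int_\Omega\operatorname{dist}^2(\nabla u_j,K(s))\le-\langle F(u^*)-f_i,\,u_j-u^*\rangle .$$

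Thus $u_j$ is bounded, and all its weak accumulation points satisfy (10). By the variational inequality for $u^*$, the right side has nonpositive upper limit. Hence $u_j\to u^*$ strongly, which completes the proof. □

**Remark 2** Three questions are not settled here. Theorem 4 uses $d\ge3$, and we do not determine the closure for $d=2$. We also do not determine it for integral games with a common Lipschitz bound, where Theorem 2 restricts the limits. Finally, for unbalanced patterns with restricted interactions, Theorem 3 produces limits that are not games but does not describe all of them. □
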